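\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\eps{\epsilon}
\def\si{\sigma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\title{Hebbian feedback updates can trap deep networks\\ of any fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Hebbian updates of the feedback weights can permanently prevent a deep network from learning. We work in continuous time, with fully connected layers, no biases, and independent Gaussian or uniform initial weights. Amit proved that these updates accelerate convergence in linear networks of two or three layers, started from zero feedforward weights and suitably aligned feedback. This cannot be extended to deep networks with random initial weights. At every fixed width, with probability tending to one with the depth, conservation laws confine the weights of a linear network to a bounded set that does not depend on the data or the loss. If the initial scale is below a threshold independent of the depth, the output stays exponentially small in the depth for all time, with linear or saturated linear units. With fixed feedback the same linear networks reach zero error, provided the hidden layers are at least as wide as the output. Adding weight decay, as in the Kolen--Pollack algorithm, sends all weights of a confined network to zero, however small the decay and whatever the initial scale. In linear chains, at any initial scale, all but a vanishing fraction of the weights are nearly frozen. For Gaussian chains of depth $k$ with equal variances and relative feedback learning rate $\eps\le1$, the probability of learning every target is $\exp(-\Theta(k\sqrt\eps))$.
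\end{abstract}

\section{Introduction}

Back-propagation sends errors down a network through the transposes of the feedforward weights, a symmetry that is hard to reconcile with physically separate synapses. One alternative is fixed random feedback (FRFB) \cite{Lilli}. Another is updated random feedback (URFB), studied by Amit \cite{Amit}. The two sets of weights start at independent random values, and each feedback weight receives the same Hebbian increment as its feedforward partner. In the experiments of \cite{Amit} URFB stays close to back-propagation as depth increases, while FRFB deteriorates.

To explain this, \cite{Amit} multiplies the feedback increment by $\eps\in[0,1]$, so that $\eps=0$ is FRFB and $\eps=1$ is URFB. In linear networks the error is shown to decay exponentially at any depth. The rate is shown to increase with $\eps$ for two layers, and for three under further conditions. The analysis assumes feedback aligned with the singular vectors of the target, and feedforward weights that start at exactly zero. The experiments start from random feedforward weights, so it is natural to ask whether the conclusions survive in that case.

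Our main result is that they do not. For any $0<\eps\le1$ and any width, three consecutive layers can lock each other in place through the quantities that the continuous time algorithm conserves. We call such a configuration a {\it trap}. No choice of inputs, loss or learning rate schedule releases it, and in a linear network a single trap bounds every weight. Traps have positive probability under Gaussian or uniform initialization, so a sufficiently deep network of fixed width contains them throughout. When the initial scale is below a threshold that does not depend on the depth, the output then stays exponentially small forever. This holds for linear units and for the saturated linear units of \cite{Amit}. For $\eps<1$ the threshold is at least a multiple of the usual scale $1/\sqrt{\text{width}}$ that depends only on $\eps$. For $\eps=1$ our multiple also depends on the width. The failure is caused by the feedback update: from the same initial weights, FRFB drives the error of a linear network to zero whenever the hidden layers are at least as wide as the output.

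A second result concerns weight decay, which is the usual way to erase the initial mismatch between the two sets of weights \cite{KP,Akrout}. Decay does not release a trap. At any fixed width and any initial scale, with probability tending to one with the depth, every positive decay rate sends all the weights to zero. For saturated units this assumes bounded inputs and error signals.

Finally, for linear chains, which are the scalar systems analyzed in \cite{Amit}, we obtain sharper statements. At every initial scale, most weights of a deep chain can hardly move at all. We also determine how much feedback plasticity is tolerable. With Gaussian weights of equal variance, a chain of depth $k$ learns every target with probability tending to one if and only if $\eps=o(k^{-2})$.

Section \ref{rel} reviews earlier work and section \ref{alg} sets up the algorithm. Section \ref{theory} gives a three layer example and describes the results, and section \ref{disc} discusses their scope. Precise statements and all proofs are in the two appendices.

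\section{Related work}\label{rel}

In \cite{KP} equal increments are combined with equal weight decay, so that the difference between feedforward and feedback weights tends to zero. In \cite{Akrout} this rule is given a local implementation and nearly matches back-propagation on ImageNet; see also \cite{Kunin}. The authors of \cite{Akrout} point out that they have no proof that a good balance between decay and learning rate can always be found. Theorem \ref{decay} shows that, in continuous time and for the networks considered here, there need not be one.

In \cite{BSL17,BSL18} Hebbian adaptation of the feedback is called adaptive random back-propagation, and \cite{BSL17} proves convergence to fixed points in simple cases. Together with \cite{Amit}, this is the closest theoretical work. We know of no earlier result showing that the rule fails with high probability from random initial weights.

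For fixed feedback, convergence is known for two layer networks \cite{Lilli,Song}, for linear chains \cite{BSL18}, and for deep linear networks with aligned initialization \cite{Girotti}. In \cite{Garg} fixed feedback is shown to reach suboptimal solutions when the hidden layer is narrower than the rank of the target. Our obstruction needs no such bottleneck.

The conservation laws we use are of a familiar kind. Their scalar form with zero initial weights is in \cite{Amit}. Versions for fixed feedback appear in \cite{Lilli,BSL18,RK,BPC}, for gradient descent in \cite{ACH}, and with weight decay in \cite{Mech}. What is new here is that for $\eps>0$ their level sets have bounded components at every width, and that a deep random network typically starts on one.

Two other failures caused by depth are related. In \cite{Shamir} gradient descent on a linear chain is shown to need time exponential in the depth, whereas our bounds hold for infinite time. In \cite{Lu} deep narrow rectified networks are shown to be dead at initialization, also because of a rare event in some layer. There the gradient vanishes. In a trapped network the updates need not vanish, and the weights may oscillate forever.

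\section{Updated random feedback and its conservation laws}\label{alg}

\subsection{Networks and updates}

The network has layers $0,\ldots,k$. The hidden layers $1,\ldots,k-1$ have width $n$, and the input and output dimensions $n_0,n_k$ do not change with $k$. The feedforward and feedback signals are
$$h_j=W_jx_{j-1},\qquad x_j=\si(h_j),\qquad \delta_j=\si'(h_j)R_{j+1}\delta_{j+1},\qquad 1\le j\le k-1,$$
and the output is $x_k=h_k=W_kx_{k-1}$. In a {\it linear} network $\si(h)=h$. In a {\it saturated} network $\si(h)=\max(-1,\min(1,h))$ in each coordinate. Given a finite batch of inputs $x_0$ and top level error signals $\delta_k$, let $G_j=\sum\delta_jx_{j-1}^\top$, summed over the batch. The weights follow
\begin{equation}\label{flow}
\dot W_j=G_j-\lambda W_j\quad(1\le j\le k),\qquad \dot R_j=\eps G_j^\top-\lambda R_j\quad(2\le j\le k).
\end{equation}
The algorithm of \cite{Amit} has $\lambda=0$. The Kolen--Pollack algorithm has $\eps=1$ and $\lambda>0$.

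A {\it run} is a locally absolutely continuous solution of \eqref{flow} on a time interval starting at $0$, where the batch of pairs $(x_0,\delta_k)$ may be chosen arbitrarily at each time. This covers every data set, loss and learning rate schedule. A linear network with whitened inputs, quadratic loss, target matrix $T$ and $\lambda=0$ gives the system studied in \cite{Amit}:
\begin{equation}\label{quad}
\dot W_j=R_{j+1}\cdots R_k\,E\,W_1^\top\cdots W_{j-1}^\top,\qquad \dot R_j=\eps\dot W_j^\top,\qquad E=T-W_k\cdots W_1.
\end{equation}
A {\it chain} is a linear network with $n_0=n=n_k=1$.

All probabilities refer to the following initialization. The entries of all matrices are independent. Those of the $W_j(0)$ share one distribution and those of the $R_j(0)$ share another. Each distribution is centered, Gaussian or uniform, with a positive variance that does not depend on $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
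$$w_j=\|W_j(0)\|,\qquad r_j=\|R_j(0)\|.$$
Without a subscript, $w$ and $r$ refer to a generic $n\times n$ layer.

\subsection{Conserved quantities}

In every run of a linear network with $\lambda=0$ the matrices
\begin{equation}\label{laws}
R_j-\eps W_j^\top\qquad\text{and}\qquad R_{j+1}R_{j+1}^\top-\eps W_jW_j^\top
\end{equation}
are constant (Lemma \ref{lawlem}). For $\lambda>0$ the same is true after multiplying all weights by $e^{\lambda t}$. In a saturated network the second law holds as long as layer $j$ is not saturated.

\section{Mathematical analysis of trapping}\label{theory}

\subsection{A three layer example}

Take a chain with $k=3$, $\eps=1$, $\lambda=0$, and initial weights $W_2=1$, $R_2=-1$, $W_1=W_3=R_3=1/2$. By \eqref{laws}, at all times
$$R_2^2=W_1^2+\tfrac34,\qquad W_2^2=W_3^2+\tfrac34,\qquad W_2-R_2=2.$$
The first two equations prevent $R_2$ and $W_2$ from changing sign. The third then reads $|W_2|+|R_2|=2$. Hence $|W_2|,|R_2|\le2-\sqrt3/2$ and $W_1^2,W_3^2\le4-2\sqrt3$, so that $|W_3W_2W_1|<2/3$. With $T=1$ the error never falls below $1/3$.

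For matrices there is no sign to preserve, and one might expect the weights to escape by rotating. Lemma \ref{traplem} shows that they cannot if $W_i(0)R_i(0)$ has $n$ distinct negative eigenvalues and $W_{i-1}(0),R_{i+1}(0)$ are small enough. The laws then allow almost no decrease of $W_iW_i^\top$ or of $R_iR_i^\top$ in any direction, and every displacement of $W_i$ decreases one of them in some direction to first order.

\subsection{Deep random networks}

Let $0<\eps\le1$, and let $q>0$ be the probability that a given interior layer is a trap, as defined in Appendix 1. Set
\begin{equation}\label{gamma}
\rho=\frac{1+\eps}2,\qquad \gamma_0=\frac{2\,\Ex w+\Ex r}{1-\rho(1-q)}.
\end{equation}
In Appendix 2 we prove the following. In items 2--4 the width, the variances and $\eps$ are fixed, and the assertion holds for all runs simultaneously, with probability tending to one as $k\to\infty$.
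\begin{enumerate}
\item A Gaussian chain with equal variances learns every target under \eqref{quad} with probability between $e^{-(k-1)\sqrt\eps}$ and $e^{-(k-2)\sqrt\eps/8}$.
\item In a chain without decay, the product $|W_k\cdots W_1|$ never exceeds its initial size by more than a factor $e^{o(k)}$. With the initialization of \cite{Glorot}, which is the one used in \cite{Amit}, it stays below $0.64^k$.
\item At any width, $\|W_k\cdots W_1\|\le\gamma^k$ in a linear network, for any fixed $\gamma>\gamma_0$. If also $\gamma<1$, the output of a saturated network is at most $\gamma^k$ on every input.
\item At any width and initial scale, any $\lambda>0$ sends all weights to zero. For saturated networks the inputs and error signals are assumed bounded.
\end{enumerate}

{\bf Remark 1:} Suppose the entries are Gaussian with variances $g_W^2/n$ and $g_R^2/n$. Then $\Ex w\le2g_W$ and $\Ex r\le2g_R$ \cite{DS}, so $\gamma_0<1$ at every width as soon as
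$$2g_W+g_R<(1-\eps)/4.$$
Here $g_W>0$ may be arbitrarily small, at the price of a larger depth. For $\eps=1$, note that $q$ does not change when all initial weights are multiplied by a common factor. So $\gamma_0<1$ for a small enough factor, which depends on $n$ and $g_W/g_R$ but not on $k$.

{\bf Remark 2:} In \cite{Amit} an aligned network is decoupled into one chain for each singular direction of $T$, with positive feedback weights. In any chain the feedback weights can be made positive by changing the signs of hidden units, and this preserves the distribution of the $W_j(0)$. Items 1 and 2 therefore apply to each direction of those aligned networks, at any width, once the zero initial values are replaced by random ones.

\section{Discussion}\label{disc}

The acceleration found in \cite{Amit} has no counterpart that holds for random initial weights at all depths. Convergence itself can be lost, at every width and for every $0<\eps\le1$, in linear networks where fixed feedback succeeds. Since the obstruction does not depend on the error signal, no better loss or training protocol removes it. With weight decay the feedforward and feedback weights do approach each other, but in a trapped network only because both tend to zero.

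These results do not contradict the theorems of \cite{Amit}, which assume $W_j(0)=0$, or the experiments of \cite{Amit,Akrout}. A trap constrains the entries of four $n\times n$ matrices, so we expect $q$ to fall very quickly with $n$. We have not determined the depth at which a wide network first fails. Without decay and for $n\ge2$, we do not know whether the output stays small at the standard initial scale. Our bounds concern the size of the output, and hence the loss. They do not by themselves bound the accuracy of a classifier that only compares the outputs.

The proofs also need the laws \eqref{laws} to be exact. Finite time steps perturb them at second order, and biases, rectified units or different sparsity patterns in the two directions alter them. It would be interesting to know whether some of these departures help learning by releasing traps.

\section*{Appendix 1: Conservation laws and traps}

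Unless stated otherwise $0<\eps\le1$. For a run set $\hat W_j=e^{\lambda t}W_j$, $\hat R_j=e^{\lambda t}R_j$ and $\Delta_j=\hat W_j-W_j(0)$. By \eqref{flow}, $\dot\Delta_j=e^{\lambda t}G_j$ and $\hat R_j=R_j(0)+\eps\Delta_j^\top$. Write
$$N_j=\max(\|\hat W_j\|,\|\Delta_j\|),\qquad \xi_j=(W_j(0),R_{j+1}(0)),\qquad c_j=2w_j+r_{j+1}.$$
Thus $\xi_j$ collects the initial weights feeding into hidden layer $j$, and $c_j$ is a function of $\xi_j$.

\subsection*{Propagating bounds between layers}

\begin{lem}\label{lawlem}
Let $1\le j\le k-1$. Suppose that the network is linear, or that during $[0,t_1]$ every input presented has $|h_j|<1$. Then on $[0,t_1]$
\begin{equation*}
\begin{split}
&\Delta_jW_j(0)^\top+W_j(0)\Delta_j^\top+\Delta_j\Delta_j^\top\\
&\qquad=R_{j+1}(0)\Delta_{j+1}+\Delta_{j+1}^\top R_{j+1}(0)^\top+\eps\Delta_{j+1}^\top\Delta_{j+1}.
\end{split}\tag{$C_j$}
\end{equation*}
Whenever $(C_j)$ holds, the common value $S_j$ of its two sides satisfies $S_j\succeq-w_j^2I$ and $S_j\succeq-(r_{j+1}^2/\eps)I$, and
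\begin{gather}
N_j\le c_j+\rho N_{j+1},\label{down}\\
\|\hat R_{j+1}\|\le r_{j+1}+N_j,\qquad \|\Delta_{j+1}\|\le(2r_{j+1}+N_j)/\eps.\label{up}
\end{gather}
Both $(C_j)$ and \eqref{down} are also valid for $\eps=0$.
\end{lem}

\begin{proof}
Under the hypothesis $x_j=W_jx_{j-1}$ and $\delta_j=R_{j+1}\delta_{j+1}$, so
$$G_jW_j^\top=\sum\delta_jx_j^\top=R_{j+1}G_{j+1}.$$
The derivative of either side of $(C_j)$ is $e^{2\lambda t}$ times the sum of this matrix and its transpose. Both sides vanish at $t=0$, which proves $(C_j)$. Next,
$$S_j=\hat W_j\hat W_j^\top-W_j(0)W_j(0)^\top,\qquad \eps S_j=\hat R_{j+1}\hat R_{j+1}^\top-R_{j+1}(0)R_{j+1}(0)^\top.$$
This gives the lower bounds on $S_j$. It also gives $\|\hat R_{j+1}\|^2\le r_{j+1}^2+\eps\|\hat W_j\|^2$, and hence \eqref{up}. With $d=\|\Delta_{j+1}\|$, the right side of $(C_j)$ has norm at most $d(2r_{j+1}+\eps d)\le(r_{j+1}+\rho d)^2$. So $\|\hat W_j\|\le w_j+r_{j+1}+\rho d$, and \eqref{down} follows.
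\end{proof}

In a linear network, \eqref{down} and \eqref{up} turn a bound on one $N_i$ into bounds on all the $\hat W_j$ and $\hat R_j$.

\subsection*{Traps}

Let $\mu(\cdot)$ denote the least eigenvalue. For $n\times n$ matrices $W,R$ define
$$\kappa(W,R)=\min_{\|Z\|=1}\max\bigl\{-\mu(RZ+Z^\top R^\top),\,-\mu(ZW^\top+WZ^\top)\bigr\}.$$
This function is continuous and positively homogeneous of degree one. Taking $Z$ proportional to $R^\top$ (or arbitrary if $R=0$) makes the first term non-positive, so $\kappa\le2\|W\|$. Similarly $\kappa\le2\|R\|$. We call layer $i$, $2\le i\le k-1$, a {\it trap} if
$$2\eta_i<\kappa(W_i(0),R_i(0)),\qquad\text{where}\quad \eta_i=\max(w_{i-1},\,r_{i+1}/\sqrt\eps).$$
This condition depends only on $\xi_{i-1}$ and $\xi_i$.

\begin{lem}\label{traplem}
(a) If $WR$ has $n$ distinct negative eigenvalues then $\kappa(W,R)>0$.

(b) If layer $i$ is a trap and $(C_{i-1}),(C_i)$ hold on $[0,t_1]$, then $\|\Delta_i\|\le\eta_i$ and $N_i\le c_i$ on $[0,t_1]$.

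(c) Two adjacent layers cannot both be traps.
\end{lem}

\begin{proof}
(a) Choose a basis $y_1,\ldots,y_n$ with $R^\top W^\top y_a=-d_ay_a$, where the $d_a>0$ are distinct. The vectors $z_a=W^\top y_a$ also form a basis, and $R^\top z_a=-d_ay_a$. If $\kappa\le0$, there is a $Z\ne0$ for which both matrices in the definition of $\kappa$ are positive semidefinite. With $u_{ab}=y_a^\top Zz_b$ we have
$$y_a^\top(ZW^\top+WZ^\top)y_b=u_{ab}+u_{ba},\qquad z_a^\top(RZ+Z^\top R^\top)z_b=-d_au_{ab}-d_bu_{ba}.$$
Taking $a=b$ gives $u_{aa}=0$. A positive semidefinite matrix with zero diagonal vanishes, so both expressions are zero for all $a,b$. Since the $d_a$ are distinct, all the $u_{ab}$ vanish. Then $Z=0$, a contradiction.

(b) Let $d=\|\Delta_i\|$, $W=W_i(0)$ and $R=R_i(0)$. By Lemma \ref{lawlem}, $S_{i-1},S_i\succeq-\eta_i^2I$. Using the right side of $(C_{i-1})$ and the left side of $(C_i)$,
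$$R\Delta_i+\Delta_i^\top R^\top\succeq-(\eta_i^2+d^2)I,\qquad \Delta_iW^\top+W\Delta_i^\top\succeq-(\eta_i^2+d^2)I.$$
Hence $\kappa d\le\eta_i^2+d^2$. This fails throughout the non-empty interval $\eta_i<d\le\kappa/2$. As $d$ is continuous and starts at $0$, it never exceeds $\eta_i$. Since $\eta_i<\kappa/2\le w_i$, we get $N_i\le2w_i\le c_i$.

(c) A trap at $i$ has $r_{i+1}\le\eta_i<w_i$. A trap at $i+1$ has $w_i\le\eta_{i+1}<r_{i+1}$.
\end{proof}

The values of $(\xi_{i-1},\xi_i)$ that make layer $i$ a trap form an open cone. By (a) it contains the point $W_i=I$, $R_i=-\mathrm{diag}(1,\ldots,n)$, $W_{i-1}=0$, $R_{i+1}=0$. The initial density is positive near the origin, so
\begin{equation}\label{small}
\Prob(\text{layer $i$ is a trap and }c_{i-1}+c_i\le u)>0\qquad\text{for every }u>0.
\end{equation}
In particular, the probability $q$ that a given layer $3\le i\le k-2$ is a trap is positive.

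\subsection*{Bounds along a deep network}

We regard $\xi_2,\ldots,\xi_{k-2}$ as a segment of one two-sided i.i.d.\ sequence, the same for all $k$. In that sequence let $\tau_j$ be the first trap at or above $j$, and set
$$B_j=\sum_{l=j}^{\tau_j}\rho^{\,l-j}c_l.$$
The sequence $B_j$ is stationary and ergodic. It satisfies $2w_j\le B_j\le c_j+B_{j+1}$, and $B_j$ depends only on the $\xi_l$ with $l\ge j-1$.

\begin{lem}\label{problem}
(a) Let $F_i$ be events of a common probability $p$, each determined by $\xi_{i-1},\xi_i$, with $F_i\cap F_{i+1}=\emptyset$. The probability that none of $m$ consecutive ones occurs is at most $(1-p)^m$.

(b) $\Ex B_j\le\gamma_0$. Consequently $\log B_j$ is integrable and $\Ex\log B_j\le\log\gamma_0$.
\end{lem}

\begin{proof}
(a) Let $p_m$ be the probability that none of $F_1,\ldots,F_m$ occurs, so $p_0=1$ and $p_1=1-p$. The event $F_{m+1}$ excludes $F_m$ and is independent of $F_1,\ldots,F_{m-1}$ jointly. Hence $p_{m+1}=p_m-p\,p_{m-1}\le(1-p)p_m$.

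(b) The event $\tau_j\ge l$ is independent of $c_l$. By (a) and Lemma \ref{traplem}(c) its probability is at most $(1-q)^{l-j}$. Summing over $l$ gives $\Ex B_j\le\gamma_0$. The rest follows from $\Ex\log w>-\infty$ and Jensen's inequality.
\end{proof}

Let $\ell$ be the last trap of the sequence with $\ell\le k-2$. The distribution of $k-\ell$ does not depend on $k$, and $\Prob(\ell<3)\le(1-q)^{k-4}$. Suppose $\ell\ge3$. In a linear network, Lemma \ref{traplem}(b) and \eqref{down} give the first of the bounds
\begin{equation}\label{bounds}
N_j\le B_j\quad(3\le j\le\ell),\qquad \prod_{j=\ell+1}^k\max(1,N_j)\le K_k.
\end{equation}
For the second, start from $N_\ell\le c_\ell$ and iterate $N_{j+1}\le w_{j+1}+(2r_{j+1}+N_j)/\eps$, which follows from \eqref{up}. This defines a finite $K_k$ that depends only on $k-\ell$ and the initial weights from layer $\ell$ upward. So $K_k$ is bounded in probability as $k\to\infty$. The bounds \eqref{bounds} hold in every run and at all times.

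If layer $a+1$ is a trap and $3\le a<\ell$, then layer $a$ is not a trap, and the bounds \eqref{bounds} for $j\ge a$ use only $(C_a),\ldots,(C_{k-1})$.

\section*{Appendix 2: Statement of theorems and proofs}

\subsection*{Chains}

\begin{thm}\label{threshold}
Consider a chain with $k\ge3$ and $0<\eps\le1$, and let $\theta=\Prob(r^2<\eps w^2)$. Let $P_k$ be the probability that the solution of \eqref{quad} has $E\to0$ for every $T\in\R$. Then
$$(1-\theta)^{k-1}\le P_k\le\bigl(1-\tfrac12\theta(1-\theta)\bigr)^{k-2}.$$
For Gaussian weights of equal variance, $e^{-(k-1)\sqrt\eps}\le P_k\le e^{-(k-2)\sqrt\eps/8}$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{threshold}]
For $2\le i\le k-1$ let $F_i$ be the event that initially
$$R_i^2>\eps W_{i-1}^2,\qquad R_{i+1}^2<\eps W_i^2,\qquad W_iR_i<0.$$
It has probability $\theta(1-\theta)/2$ and excludes $F_{i+1}$. On $F_i$ the second law in \eqref{laws} preserves both strict inequalities between squares, so $R_i$ and $W_i$ never vanish. By the first law $|R_i|+\eps|W_i|$ is then constant. By \eqref{down} and \eqref{up} all weights are bounded independently of $T$, so large targets are not learned. Lemma \ref{problem}(a) gives the upper bound.

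With probability $(1-\theta)^{k-1}$ we have $R_{j+1}^2>\eps W_j^2$ initially for all $1\le j\le k-1$. Assume this. Solve \eqref{quad} with $E$ replaced by $1$, in a time variable $s$, on the maximal interval $(s_-,s_+)$. By \eqref{laws} the $R_j$ stay bounded away from zero, and so does $dW_1/ds=R_2\cdots R_k$. Thus $W_1$ is monotone. If it stayed bounded at an endpoint, that endpoint would be finite and all weights would stay bounded, contradicting maximality. So $|W_1|\to\infty$ at both endpoints, and by \eqref{laws} the same holds for every $|W_j|$.

Put $p(s)=W_k\cdots W_1$. Then $|p|\to\infty$ at both endpoints. Since $d(W_k^2)/ds=2p$ and $W_k^2\to\infty$, we must have $p\to\pm\infty$ as $s\to s_\pm$. The solution of \eqref{quad} is obtained by the time change $\dot s=T-p(s)$, $s(0)=0$. This scalar equation converges monotonically to a root of $p(s)=T$, which proves the lower bound.

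In the Gaussian case $\theta=\frac2\pi\arctan\sqrt\eps$, so $\frac12\sqrt\eps\le\theta\le\min(\frac12,\frac2\pi\sqrt\eps)$. Hence $\theta(1-\theta)/2\ge\sqrt\eps/8$ and $1-\theta\ge4^{-\theta}\ge e^{-\sqrt\eps}$.
\end{proof}

\begin{thm}\label{rigid}
Consider a chain with $\lambda=0$. Fix $0<\eps\le1$, any positive variances, and $\alpha>0$. With probability tending to one as $k\to\infty$, there is a set of at least $(1-\alpha)k$ layers such that, in every run and at all times, $|W_j(t)-W_j(0)|\le\alpha$ for all $j$ in this set and
$$|W_k(t)\cdots W_1(t)|\le\exp\bigl(k(\Ex\log w+\alpha)\bigr).$$
\end{thm}

The exponent is optimal, by the law of large numbers at $t=0$. The initialization of \cite{Glorot} is uniform on $[-\sqrt3,\sqrt3]$ for a chain, and then $\exp(\Ex\log w)=\sqrt3/e<0.64$.

The idea of the proof is that a very tight trap also holds a distant layer, provided displacements shrink on the way from the trap to that layer. This leads to a random affine recursion, which is critical when the two initial distributions agree. We sample it at ladder epochs, a standard device for such recursions \cite{BBE}.

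\begin{proof}[Proof of Theorem \ref{rigid}]
We may assume $\ell\ge3$. Fix a run and let $D_j=\sup_t|\Delta_j(t)|$, which is finite. We use the convention $1/0=\infty$.

{\it Step 1: neighboring layers.} By $(C_j)$ and continuity, every $z\in[0,D_j]$ satisfies
$$z(2w_j-z)\le D_{j+1}(2r_{j+1}+D_{j+1}).$$
Suppose $D_j>0$ and take $z=\min(D_j,w_j)$. Then $D_{j+1}>0$ and
$$\frac1{D_j}+\frac2{w_j}\ge\frac1z+\frac1{2w_j-z}\ge\frac{2w_j}{D_{j+1}(2r_{j+1}+D_{j+1})}\ge\frac{w_j}{r_{j+1}}\Bigl(\frac1{D_{j+1}}-\frac1{2r_{j+1}}\Bigr).$$
So in all cases
\begin{equation}\label{affine}
\frac1{D_j}\ge\frac{a_j}{D_{j+1}}-b_j,\qquad a_j=\frac{w_j}{r_{j+1}},\quad b_j=\frac2{w_j}+\frac{w_j}{2r_{j+1}^2}.
\end{equation}
The pair $(a_j,b_j)$ is a function of $\xi_j$. Because $\eps\le1$, the same argument proves the mirror image of \eqref{affine}, with $D_j,D_{j+1}$ exchanged and $w_j,r_{j+1}$ exchanged.

{\it Step 2: iteration.} Assume first that $\Ex\log a_j\ge0$. Fix $j$ and set
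$$A_m=a_j\cdots a_{j+m-1},\qquad A_0=1,\qquad U_m=\sum_{l=0}^{m-1}b_{j+l}A_l/A_m.$$
Iterating \eqref{affine} gives, for $j+m\le k$,
\begin{equation}\label{iter}
1/D_j\ge A_m\bigl(1/D_{j+m}-U_m\bigr).
\end{equation}
In the infinite sequence, $\log A_m$ is a random walk whose steps have non-negative mean and finite positive variance. Let $0=\nu_0<\nu_1<\cdots$ be the times at which it reaches a new strict maximum. For such a walk $\Prob(\nu_1>m)=O(m^{-1/2})$. For zero mean see \cite[XII.7 and XVIII.5]{Feller}; a positive drift only decreases $\nu_1$. The pairs
$$H_i=A_{\nu_i}/A_{\nu_{i-1}}>1,\qquad Y_i=\sum_{\nu_{i-1}\le l<\nu_i}b_{j+l}$$
are i.i.d. Since $A_l\le A_{\nu_i}$ for $l\le\nu_i$,
$$U_{\nu_J}\le\sum_{i=1}^J\frac{Y_i}{H_{i+1}\cdots H_J}.$$
Reversing the order of the pairs shows that the right side has the distribution of a partial sum of $U_\infty=\sum_{i\ge1}Y_i/(H_1\cdots H_{i-1})$.

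This series converges almost surely. Indeed $\Ex b_j^{1/4}<\infty$, so
$$\Prob(Y_1>m^9)\le\Prob(\nu_1>m)+m\,\Prob(b_j>m^8)=O(m^{-1/2}).$$
Hence $\Ex\log^+Y_1<\infty$ and $\log^+Y_i=o(i)$ almost surely, while $H_1\cdots H_i$ grows at least exponentially.

Given $0<\beta<1$, choose $M>0$ with $\Prob(U_\infty\le M)>1-\beta$. By Fatou's lemma, with probability greater than $1-\beta$ there are infinitely many $m$ with
\begin{equation}\label{good}
A_m\ge1\qquad\text{and}\qquad U_m\le M.
\end{equation}

{\it Step 3: finding a trap.} Let $u=1/(M+1/\beta)$. Let $Q_m$ be the event that layer $j+m+1$ is a trap and $c_{j+m}+c_{j+m+1}\le u$. It has a fixed positive probability by \eqref{small}. It depends only on $\xi_{j+m},\xi_{j+m+1}$, while \eqref{good} depends only on $\xi_j,\ldots,\xi_{j+m-1}$. Apply the conditional Borel--Cantelli lemma separately to even and odd $m$. It shows that almost surely, if \eqref{good} holds infinitely often, then \eqref{good} and $Q_m$ hold together for some $m$.

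So there is an $L$ such that the event $F_j$, that they hold together for some $m\le L$, has probability greater than $1-\beta$. If the trap lies inside the network, $Q_m$ gives $D_{j+m}\le u$ by Lemma \ref{traplem}(b) and \eqref{down}. Then \eqref{iter} gives $D_j\le\beta$.

If $\Ex\log a_j<0$, iterate the mirror image of \eqref{affine} downward instead. After $m$ steps this involves $\xi_{j-1},\ldots,\xi_{j-m}$ and ends at $D_{j-m}$. The walk has positive mean, and Step 2 is unchanged. Now let $Q_m$ be the event that layer $i=j-m-1$ is a trap and $3c_i/\eps\le u$. It depends only on $\xi_{j-m-1},\xi_{j-m-2}$, and gives $D_{j-m}\le u$ by \eqref{up}. The rest of the argument is the same.

{\it Step 4: averaging over layers.} In both cases the $F_j$ are shifts of one event of probability greater than $1-\beta$. For $L+3\le j\le k-L-2$, $F_j$ implies $D_j\le\beta$ in every run. If $\beta\le\alpha$, the ergodic theorem gives the first assertion.

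For the second, let $\tilde B_j=w_j+\beta$ on $F_j$ and $\tilde B_j=B_j$ otherwise. Then $N_j\le\tilde B_j$, except possibly within $L+3$ layers of either end and above $\ell$. By \eqref{bounds} and \eqref{down}, $\sum_j\log N_j$ exceeds $\sum_{j=1}^k\log\tilde B_j$ by at most a quantity that does not depend on the run and is bounded in probability. By the ergodic theorem $k^{-1}\sum_{j=1}^k\log\tilde B_j$ converges to
$$\Ex\log\tilde B_j\le\Ex\log w+\Ex\log(1+\beta/w)+\Ex\bigl[\log(B_j/w_j)\,\mathbf 1_{F_j^c}\bigr].$$
The last two terms tend to zero with $\beta$, because $\log w$ and $\log B_j$ are integrable. Choose $\beta\le\alpha$ so that their sum is less than $\alpha$.
\end{proof}

\subsection*{Wider networks}

\begin{thm}\label{wide}
Fix $n_0,n,n_k$, the variances and $0<\eps\le1$. Let $\gamma>\gamma_0$, with $\gamma_0$ as in \eqref{gamma}. With probability tending to one as $k\to\infty$, the following hold for every $\lambda\ge0$, in every run and at all times.

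(a) In the linear network, $\|W_k\cdots W_1\|\le\gamma^k$.

(b) If $\gamma<1$, then in the saturated network $|x_k|\le\gamma^k$ for every input $x_0\in\R^{n_0}$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{wide}]
(a) When $\ell\ge3$, \eqref{bounds} and \eqref{down} give
$$\|W_k\cdots W_1\|\le\prod_{j=1}^kN_j\le(c_1+c_2+B_3)^2\,K_k\prod_{j=3}^\ell B_j.$$
The first two factors and $k-\ell$ are bounded in probability. By the ergodic theorem and Lemma \ref{problem}(b), $k^{-1}\sum_{j=3}^\ell\log B_j$ converges in probability to $\Ex\log B_j<\log\gamma$.

(b) We first find a layer above which no unit can ever saturate. Call $a$ a {\it gate} if layer $a+1$ is a trap and
$$\sqrt n\,B_a\cdots B_j\le1/2\qquad\text{for all }j\ge a.$$
Gates have positive probability. To see this, note that $\Ex\log B_j<0$, so
$$\Gamma=(c_{a+2}+B_{a+3})\sup_{j\ge a+2}\prod_{l=a+3}^jB_l$$
is almost surely finite. It is independent of $(\xi_a,\xi_{a+1})$. Choose $M\ge1$ with $\Prob(\Gamma\le M)>0$. By \eqref{small}, with positive probability $\Gamma\le M$, layer $a+1$ is a trap, and $c_a+c_{a+1}\le1/(2M\sqrt n)$. Then $B_a\le1/(2M\sqrt n)$, $B_{a+1}\le1$ and $B_{a+2}\cdots B_j\le M$ for all $j\ge a+2$, so $a$ is a gate.

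By ergodicity there is almost surely a first gate $a\ge3$, and it does not depend on $k$. As in (a), with probability tending to one
$$a<\ell\qquad\text{and}\qquad\sqrt n\,K_k\,B_a\cdots B_\ell\le\gamma^k\le1/2.$$
Assume this, fix a run, and let $\Pi_j=\sqrt n\,N_a\cdots N_j$ for $a\le j\le k$. Since $|x_{a-1}|\le\sqrt n$ and $|\si(h)|\le|h|$, every input has $|h_j|\le\Pi_j$.

Suppose $(C_a),\ldots,(C_{k-1})$ hold on $[0,t_1]$, as they do for $t_1=0$. Then \eqref{bounds} holds there for $j\ge a$, so all $\Pi_j\le1/2$ and $\Pi_k\le\gamma^k$. By continuity all $\Pi_j<1$ on a longer interval, and by Lemma \ref{lawlem} the laws extend to that interval. The set of such $t_1$ is also closed. So the laws, and the bound $|x_k|\le\gamma^k$, hold throughout the run.
\end{proof}

\subsection*{Weight decay}

\begin{thm}\label{decay}
Fix any width, any positive variances and $0<\eps\le1$, and let $k\ge5$.

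(a) In the linear network, with probability at least $1-(1-q)^{k-4}$ there is a finite $M$, depending only on $\eps$ and the initial weights, such that
$$\|W_j(t)\|,\ \|R_j(t)\|\le Me^{-\lambda t}$$
for all $j$ and $t$, every $\lambda\ge0$ and every run.

(b) There is a $q'>0$, independent of $k$, such that the following holds in the saturated network with probability at least $1-(1-q')^{k-4}$. For every $\lambda>0$, and every run on $[0,\infty)$ in which the inputs and the batch sums $\sum|\delta_k|$ are bounded, all weights tend to zero.
\end{thm}

\begin{proof}[Proof of Theorem \ref{decay}]
(a) With the stated probability some layer $3\le i\le k-2$ is a trap. Then $N_i\le c_i$, and \eqref{down} and \eqref{up} bound all the $\hat W_j$ and $\hat R_j$.

(b) Let $q'$ be the probability in \eqref{small} with $u=1/(2\sqrt n)$. By Lemma \ref{problem}(a), with the stated probability this event occurs at some layer $3\le i\le k-2$. While $(C_{i-1})$ and $(C_i)$ hold we have $N_{i-1},N_i\le u$. As $|x_{i-2}|\le\sqrt n$, every input then has $|h_{i-1}|,|h_i|\le1/2$. The continuation argument in the proof of Theorem \ref{wide} shows that the two laws hold forever. Hence $W_i\to0$, and $R_{i+1}\to0$ by \eqref{up}.

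The inputs and the hidden activities are bounded. So if $\sum|\delta_j|$ is bounded, then $G_j$ is bounded. Since $\lambda>0$, so are $W_j$ and $R_j$, and therefore $\sum|\delta_{j-1}|$. By downward induction from $j=k$, all these quantities are bounded. It follows that $x_j\to0$ uniformly for $j\ge i$, and that $\sum|\delta_j|\to0$ for $j\le i$. Thus every $G_j\to0$, and by \eqref{flow} all weights tend to zero.
\end{proof}

The bound on $\sum|\delta_k|$ in (b) holds for the hinge loss of \cite{Amit} and for cross-entropy, with bounded learning rate and batch size. Part (a) applies even when the network starts at an exact solution, $T=W_k(0)\cdots W_1(0)\ne0$. Back-propagation with small enough decay cannot tend to zero from there, because its penalized loss is non-increasing and starts below its value at the origin.

\subsection*{Fixed feedback}

For comparison we record that FRFB converges from the same initial weights. The two layer and chain cases go back to \cite{Lilli,BSL18}. The proof is included only to make the comparison self-contained.

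\begin{prop}
Let $\eps=0$ and suppose that $R_2\cdots R_k$ is injective, as it is almost surely when $n_k\le n$. Then for every $T$ the solution of \eqref{quad} exists for all $t\ge0$, and $E\to0$.
\end{prop}

\begin{proof}
We use the Frobenius inner product and norm. Let $X(t)=\int_0^tE$. Then $\Delta_1=R_2\cdots R_kX$, so injectivity and \eqref{down} give $|X|\le C(1+|W_k|)$. Also $\langle\dot W_k,W_k\rangle=\langle E,T-E\rangle$. Integrating,
$$\tfrac12|W_k(t)|^2+\int_0^t|E|^2=\tfrac12|W_k(0)|^2+\langle X(t),T\rangle\le C'(1+|W_k(t)|).$$
So $W_k$ is bounded, and by \eqref{down} so are all the weights. The solution is therefore global, $\dot E$ is bounded and $\int_0^\infty|E|^2<\infty$. Hence $E\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Akrout} M.~Akrout, C.~Wilson, P.~Humphreys, T.~Lillicrap and D.~Tweed. Deep learning without weight transport. {\it NeurIPS}, 2019. arXiv:1904.05391.
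\bibitem{Amit} Y.~Amit. Deep learning with asymmetric connections and Hebbian updates. {\it Frontiers in Computational Neuroscience}, 13:18, 2019. arXiv:1812.07965.
\bibitem{ACH} S.~Arora, N.~Cohen and E.~Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. {\it ICML}, 2018.
\bibitem{BBE} M.~Babillot, P.~Bougerol and L.~Elie. The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. {\it Annals of Probability}, 25:478--493, 1997.
\bibitem{BSL17} P.~Baldi, P.~Sadowski and Z.~Lu. Learning in the machine: the symmetries of the deep learning channel. {\it Neural Networks}, 95:110--133, 2017. arXiv:1712.08608.
\bibitem{BSL18} P.~Baldi, P.~Sadowski and Z.~Lu. Learning in the machine: random backpropagation and the deep learning channel. {\it Artificial Intelligence}, 260:1--35, 2018. arXiv:1612.02734.
\bibitem{BPC} G.~Boeshertz, R.~Pascanu and C.~Clopath. Overcoming rank collapse in feedback alignment. arXiv:2606.11123, 2026.
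\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{Feller} W.~Feller. {\it An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd edition. Wiley, 1971.
\bibitem{Garg} S.~Garg and S.~Vempala. How and when random feedback works: a case study of low-rank matrix factorization. arXiv:2111.08706, 2021.
\bibitem{Girotti} M.~Girotti, I.~Mitliagkas and G.~Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.
\bibitem{Glorot} X.~Glorot and Y.~Bengio. Understanding the difficulty of training deep feedforward neural networks. {\it AISTATS}, 2010.
\bibitem{KP} J.~Kolen and J.~Pollack. Backpropagation without weight transport. {\it IEEE International Conference on Neural Networks}, 1994.
\bibitem{Kunin} D.~Kunin, A.~Nayebi, J.~Sagastuy-Brena, S.~Ganguli, J.~Bloom and D.~Yamins. Two routes to scalable credit assignment without weight symmetry. {\it ICML}, 2020. arXiv:2003.01513.
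\bibitem{Mech} D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~Yamins and H.~Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. {\it ICLR}, 2021.
\bibitem{Lilli} T.~Lillicrap, D.~Cownden, D.~Tweed and C.~Akerman. Random synaptic feedback weights support error backpropagation for deep learning. {\it Nature Communications}, 7:13276, 2016.
\bibitem{Lu} L.~Lu, Y.~Shin, Y.~Su and G.~Karniadakis. Dying ReLU and initialization: theory and numerical examples. {\it Communications in Computational Physics}, 28, 2020.
\bibitem{RK} Z.~Robertson and O.~Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. {\it ICML}, 2024. arXiv:2306.01870.
\bibitem{Shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. {\it COLT}, 2019.
\bibitem{Song} G.~Song, R.~Xu and J.~Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. {\it NeurIPS}, 2021. arXiv:2106.06044.
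\end{thebibliography}

\end{document}
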